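\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}[section]
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\journal{Preprint}

\begin{document}
\begin{frontmatter}
\title{Optimal geometric convergence of self-composing neural operators with a single fixed backbone}
\author{Claude}
\date{Autonomous unpublished manuscript}

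\begin{abstract}
Self-composing neural operators build PDE surrogates by iterating one backbone whose weights are bounded linear operators. For Lipschitz targets, He, Liu and Xu proved the error bound $\epsilon+C_\epsilon/\log n$ after $n$ compositions, with a size that depends on $\epsilon$ and weights that depend on $n$. In the same model, we remove the floor $\epsilon$ and both dependences. Every continuous operator on a compact set is the uniform limit of one self-composing ReLU operator with one channel, one hidden layer, and a backbone of Lipschitz constant at most $\Lambda$, for any prescribed $\Lambda>1$. If the target is $\alpha$-H\"older and the input set has metric entropy $O(\delta^{-p})$, the error is $O((n^5\Lambda^{-n})^{\kappa})$, where $\kappa=\alpha/(1-\alpha+p/2)$. For the latent space $L^2$, we prove a lower bound $c(n\Lambda^n)^{-\kappa}$ on Sobolev balls, valid for every width and depth. The factor $\Lambda^{-\kappa}$ is therefore optimal. Furthermore, on input sets of polynomial entropy, an operator admits geometric convergence with a Lipschitz backbone if and only if it is H\"older continuous.
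\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Design, control and imaging problems often require the same partial differential equation (PDE) to be solved for many different data. Neural operators, such as DeepONet~\cite{lu} and the Fourier Neural Operator~\cite{li}, replace these solves by a learned map between function spaces. Many of them fit the abstract framework of~\cite{mgno}, where a neuron holds a function and a weight is a bounded linear operator. Within this framework, He, Liu and Xu~\cite{hlx} introduced the self-composing neural operator $\cP\circ(\cG\circ)^n\circ\cL$, which repeats one backbone $\cG$ in the manner of an iterative solver.

Their analysis gives two general results. Theorem~1 of~\cite{hlx} is universal approximation for each fixed $n$. Theorem~2 of~\cite{hlx} states that a Lipschitz operator on a compact set can be approximated with error
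\begin{equation}\label{eq:old}
\epsilon+C_\epsilon/\log n .
\end{equation}
The proof truncates the input to $k=k(\epsilon)$ coordinates and applies a theorem of Zhang, Lu and Zhao~\cite{zlz}; it actually yields $n^{-1/k}$ in place of $1/\log n$. The truncation causes the floor $\epsilon$, the width is exponential in $k$, and new weights are chosen for each $n$. The experiments in~\cite{hlx} show an initial decay that is nearly geometric, and the gap to \eqref{eq:old} is raised there as a problem for further study. A convergent solver uses the same update at every step and has no floor. This suggests the following question.
\begin{question}\label{q}
Can one fixed self-composing neural operator converge to a general target as $n\to\infty$? When is the convergence geometric, and what is the best convergence factor?
\end{question}

Related results fall into three groups. The first concerns finite-dimensional inputs. Hutter, Abadie and B\"olcskei~\cite{hab,ahb} proposed fixing a recurrent ReLU network before the tolerance is given, and treated polynomials and continuous functions on an interval. Huang, Pang and Ye~\cite{hpy} obtained the sharp rate $n^{-s/k}$ for one fixed recurrence and functions of smoothness $s$ on $[0,1]^k$. Liang and Chen~\cite{lc} found the sharp tradeoff between stored modules and calls. The size of these networks grows with $k$, so inserting them into the proof of \eqref{eq:old} leaves the floor in place.

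The second group concerns general operators. Deep narrow operator networks~\cite{yu} and neural flow operators~\cite{cht} are universal, with a model that depends on the tolerance. When scalar parameters or bits are counted, general Lipschitz operators are subject to the exponential lower bounds of~\cite{ls,lan}. Those bounds do not apply to the model of~\cite{hlx}, whose weights may have infinite rank.

The third group obtains fast convergence from a convergent solver. This includes Theorem~3 of~\cite{hlx}, equilibrium operators~\cite{marwah}, and the unrolling results surveyed in~\cite[Section~6.4]{swz}. The backbone approximates the solver's update, and its error produces a floor. Liu, Ding, Osher and Yin~\cite{ldoy} represent locally Lipschitz maps exactly as fixed points, but their update is not required to be a network.

In this work, we answer Question~\ref{q} for the model of~\cite{hlx}. Theorem~\ref{thm:upper} gives one triple $(\cL,\cG,\cP)$, of width and depth one, whose error is below a prescribed $\epsilon$ for all $n$ and tends to zero. For H\"older targets on sets of polynomial entropy the decay is geometric (Corollary~\ref{cor:holder}), and H\"older continuity is necessary for this (Corollary~\ref{cor:inverse}). Theorem~\ref{thm:lower} shows that the convergence factor is optimal for the latent space $L^2$. For example, consider Lipschitz operators on a Sobolev ball with $r$ derivatives more than the input norm, in $d$ space dimensions. The best worst-case factor for a $\Lambda$-Lipschitz backbone is then exactly
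\[
\Lambda^{-2r/d}.
\]

These results concern the number of compositions and make no claim about the number of scalar parameters. One function-valued channel can hold countably many scalar neurons, and we use this fact, whereas the construction in~\cite{hlx} has finitely many scalar weights. The real constraint is that the weights are bounded and remain fixed as $n$ grows. Theorem~\ref{thm:slow} shows that this constraint can force arbitrarily slow convergence.

We use several classical tools: random Fourier features~\cite{rr}, folding by sawtooth maps~\cite{tel}, Gaussian averages of ReLU units~\cite{cs}, the Gaussian sign identity familiar from Grothendieck's inequality~\cite{pisier}, estimation over a net~\cite{birge}, and dyadic chaining. The lower bound follows the low-degree method of circuit complexity~\cite{lmn,od}. Operator-norm constraints on wide shallow networks were studied, for sample complexity, in~\cite{vss}. The main new steps are the realization of Gaussian smoothing by bounded ReLU layers (Lemma~\ref{lem:smooth}) and the propagation of low-degree structure through the iteration (Lemma~\ref{lem:hard}).

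Section~\ref{sec:upper} recalls the architecture and proves the convergence results. Section~\ref{sec:lower} proves their optimality, and Section~\ref{sec:end} lists the remaining questions.

\section*{Notation summary}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$ & Number of compositions\\
$L,\ N,\ \widetilde N$ & Hidden layers, width and latent width of $\cG$\\
$\cO_n,\ e_n$ & Operator after $n$ compositions, and its uniform error\\
$\Lambda$ & Bound for the Lipschitz constant of $\cG$\\
$\omega$ & Concave modulus of continuity of the target $\cO^*$\\
$H(\delta)$ & Metric entropy of the input set $\cC$\\
$\kappa$ & The exponent $\alpha/(1-\alpha+p/2)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Fixed backbones and convergence analysis}\label{sec:upper}
We first recall the model. We then state and prove the main theorem, and finally specialize it to H\"older operators.

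\subsection{Abstract self-composing neural operators}
All Hilbert spaces are real and separable. Let $\cX$ and $\cY$ be nonzero Hilbert spaces. Let $\cZ=H^s(\Omega)$, where $s\ge0$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain, and let $\sigma(u)=\max\{u,0\}$ act pointwise. As in~\cite{hlx}, a backbone $\cG:\cZ^{\widetilde N}\to\cZ^{\widetilde N}$ has the form
\[
\cG=\mathcal A^{L+1}\circ\sigma\circ\mathcal A^L\circ\cdots\circ\sigma\circ\mathcal A^1,
\qquad \mathcal A^\ell z=\mathcal W^\ell z+\mathcal B^\ell ,
\]
with hidden layers in $\cZ^N$ and bounded linear operators $\mathcal W^\ell$. A \emph{triple} consists of a backbone and bounded linear operators $\cL:\cX\to\cZ^{\widetilde N}$ and $\cP:\cZ^{\widetilde N}\to\cY$. For a nonempty compact set $\cC\subset\cX$ and a continuous operator $\cO^*:\cC\to\cY$, put
\[
\cO_n=\cP\circ(\cG\circ)^n\circ\cL,\qquad
e_n=\sup_{v\in\cC}\|\cO^*(v)-\cO_n(v)\|_{\cY}.
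\]
For large $s$, the map $\sigma$ does not preserve $H^s$. In our construction it acts only on a closed subspace that it does preserve.

Let $H(\delta)$ be the natural logarithm of the least number of closed balls of radius $\delta$, centered in $\cC$, that cover $\cC$. Let $\omega$ be a nondecreasing concave function with $\omega(0)=\omega(0+)=0$, $\omega(1)>0$, and
\[
\|\cO^*(v)-\cO^*(w)\|\le\omega(\|v-w\|),\qquad v,w\in\cC .
\]
Such a function exists because $\cO^*$ is bounded and uniformly continuous. By concavity, $\omega(r)/r$ is nonincreasing.

\subsection{Convergence without an error floor}
\begin{theorem}\label{thm:upper}
Let $\Lambda>1$ and $\epsilon>0$. Let $\delta_n\in(0,1]$ tend to zero and satisfy
\begin{equation}\label{eq:delta}
\log(1/\delta_n)=O(n),\qquad
\frac{\omega(\delta_n)}{\delta_n}\sqrt{1+H(\delta_n)}=O(n^{-5}\Lambda^n).
\end{equation}
Then there is one triple $(\cL,\cG,\cP)$ with $N=\widetilde N=L=1$ and $\Lip(\cG)\le\Lambda$ such that
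\[
e_n\le\min\{\epsilon,\,14\,\omega(\delta_n)\}\qquad\text{for every }n\ge1 .
\]
\end{theorem}

\begin{remark}
A suitable sequence always exists. Take $\delta_n=1/k_n$, where $k_n$ is the largest positive integer $k\le n$ with $k\,\omega(1/k)\sqrt{1+H(1/k)}\le n^{-5}\Lambda^n$, and $k_n=1$ if there is none. Thus $e_n\to0$ for every continuous target, and Theorem~\ref{thm:upper} contains Theorems~1 and~2 of~\cite{hlx} for $\cZ=H^s(\Omega)$. Those theorems also permit finite-dimensional latent spaces. In that case $\cP$ has finite rank, and a floor is in general unavoidable.
\end{remark}

The proof uses four lemmas. If $\varrho=\diam\cC>1$, we divide the norm of $\cX$ and the numbers $\delta_n$ by $\varrho$, and replace $\omega$ by $\omega(\varrho\,\cdot)$. This preserves the hypotheses and the conclusion. For the rest of this subsection we therefore assume $\diam\cC\le1$, and we fix $v_0\in\cC$.

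A \emph{$K$-layer} is a $1$-Lipschitz map between Hilbert spaces of the form
\[
f(z)=A\sigma(Wz+b)+c,\qquad \|A\|,\|W\|\le K,
\]
where the preactivation $Wz+b$ lies in $\ell^2$. A \emph{chain} of length $M$ is a composition $F=f_M\circ\cdots\circ f_1:\cX\to\cY$ of $K$-layers. Let $p_\ell$ be the preactivation of $f_\ell$ when the chain is evaluated at $v_0$, and put
\[
\beta(F)=1+\sum_{\ell=1}^M\Lambda^{\ell-1}\|p_\ell\| .
\]
The first lemma places countably many chains in one backbone. Each chain delivers its output at a prescribed time.

\begin{lemma}\label{lem:merge}
Let $F_i$ be countably many chains with a common $K$, and let $\mu_i>0$. Let $n_i$ be an integer not smaller than the length of $F_i$. Suppose that each integer occurs finitely often among the $n_i$, and that
\begin{equation}\label{eq:sum}
\sum_i\mu_i\,\beta(F_i)\,\Lambda^{-n_i}<\infty .
\end{equation}
Then, for any $y_0\in\cY$, there is a triple with $N=\widetilde N=L=1$ and $\Lip(\cG)\le\Lambda$ such that
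\begin{equation}\label{eq:merge}
\cO_n(v)=y_0+\sum_{i:\,n_i=n}\mu_i\bigl(F_i(v)-F_i(v_0)\bigr),\qquad n\ge1,\ v\in\cX .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_i=(\mu_i\Lambda^{-n_i}/\beta(F_i))^{1/2}$ and $a_i'=a_i\beta(F_i)\ge a_i$. Both sequences are square summable by \eqref{eq:sum}, and $a_ia_i'\Lambda^{n_i}=\mu_i$.

\paragraph{Registers for one chain}
Fix $i$ and write $a=a_i$. Let $f_1,\dots,f_M$ be the layers of $F_i$, with weights $A_\ell,W_\ell$. Put $h_0=\mathrm{id}$, $h_\ell=f_\ell\circ h_{\ell-1}$ for $1\le\ell\le M$, and $h_\ell=F_i$ for $\ell>M$. For $1\le\ell\le M$ define
\begin{align*}
g_\ell(z)&=a\Lambda^\ell\Bigl[f_\ell\Bigl(h_{\ell-1}(v_0)+\frac{z}{a\Lambda^{\ell-1}}\Bigr)-h_\ell(v_0)\Bigr]\\
&=\Lambda A_\ell\bigl[\sigma(W_\ell z+a\Lambda^{\ell-1}p_\ell)-\sigma(a\Lambda^{\ell-1}p_\ell)\bigr].
\end{align*}
For $M<\ell\le n_i$ put $g_\ell(z)=\Lambda z$ on $\cY$. In orthonormal coordinates this is $\Lambda(\sigma(z)-\sigma(-z))$. Every $g_\ell$ is $\Lambda$-Lipschitz and maps $0$ to $0$.

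Take registers $z_0,\dots,z_{n_i}$ with initial values $av,0,\dots,0$, and update them simultaneously by
\[
z_0\leftarrow av_0,\qquad z_1\leftarrow g_1(z_0-av_0),\qquad
z_\ell\leftarrow g_\ell(z_{\ell-1})\quad(\ell\ge2).
\]
By induction, after $n\ge1$ updates the register $z_\ell$, $\ell\ge1$, equals $a\Lambda^n(h_n(v)-h_n(v_0))$ if $\ell=n$, and equals zero otherwise.

\paragraph{The direct sum}
Let $E$ be the Hilbert direct sum of all registers $z_{i,\ell}$ and one more register $y\in\cY$. The latter starts at $0$ and has the update $y\leftarrow y_0$. The initialization $L_0:\cX\to E$ and the readout $P_0z=y+\sum_ia_i'z_{i,n_i}$ are bounded linear maps.

The joint update has the form $G(z)=A\sigma(Wz+b)+c$, with countably many scalar neurons. Each register feeds at most one register and is fed by at most one. Hence $A$ and $W$ are bounded, and $\Lip(G)\le\Lambda$. The parts of $b$ and $c$ belonging to chain $i$ have norm at most $Ca_i'$, where $C$ depends only on $K$, $\Lambda$ and $\|v_0\|$. Thus $b\in\ell^2$ and $c\in E$. By the previous step, $P_0\circ(G\circ)^n\circ L_0$ is the right side of \eqref{eq:merge}.

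\paragraph{Transfer to one channel}
Choose nonnegative functions $\phi_j\in C_c^\infty(\Omega)$ with disjoint supports and $\|\phi_j\|_{\cZ}=1$. They are bounded and orthogonal in $L^2$. Their only weak cluster point in $\cZ$ is therefore zero. After passing to a subsequence, we have $\sum_{j\ne j'}|(\phi_j,\phi_{j'})_{\cZ}|\le1/2$. Then $\mathcal Rx=\sum_jx_j\phi_j$ is an isomorphism of $\ell^2$ onto a closed subspace of $\cZ$, and it has a bounded left inverse $\mathcal R^\dagger:\cZ\to\ell^2$. Disjointness and nonnegativity give $\sigma\circ\mathcal R=\mathcal R\circ\sigma$.

Let $\mathcal J:E\to\cZ$ be a linear isometry. Define $\cL=\mathcal JL_0$, $\cP=P_0\mathcal J^*$, and
\[
\cG(z)=\mathcal JA\mathcal R^\dagger\,\sigma(\mathcal RW\mathcal J^*z+\mathcal Rb)+\mathcal Jc .
\]
Then $\cG=\mathcal J\circ G\circ\mathcal J^*$, which proves the lemma.
\end{proof}

The next lemma allows us to design layers on probability spaces and with other scalar nonlinearities.

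\begin{lemma}\label{lem:disc}
Let $\PP$ be a probability measure and $E,E'$ Hilbert spaces. Let $W:E\to L^2(\PP)$ and $A:L^2(\PP)\to E'$ be linear maps of norm at most $1$, and let $b\in L^2(\PP)$. Let $\psi:\R\to\R$ be $1$-Lipschitz and affine on each of $(-\infty,-R]$ and $[R,\infty)$, where $R\ge0$. Suppose that $\psi'$ has total variation at most $V$, and put $K=\sqrt{V+2}$. Then, on each compact subset of $E$, the map $z\mapsto A\psi(Wz+b)$ is a uniform limit of $K$-layers whose preactivation at any $z\in E$ has norm at most $K(\|Wz+b\|+R)$.
\end{lemma}

\begin{proof}
Let $\widetilde\psi$ interpolate $\psi$ piecewise linearly on a fine grid of $[-R,R]$ and agree with $\psi$ outside. It is $1$-Lipschitz, and its slope has variation at most $V$. Using $u=\sigma(u)-\sigma(-u)$, we can write it as a finite sum
\[
\widetilde\psi(u)=c_0+\sum_{i\ge1}c_i\sigma(s_iu-\tau_i),\qquad
s_i=\pm1,\quad|\tau_i|\le R,\quad\sum_{i\ge1}|c_i|\le K^2 .
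\]
Let $\mathsf E$ be the conditional expectation for a finite partition into sets $B_l$ of probability $\pi_l>0$. It can be made arbitrarily close to the identity on a compact subset of $L^2(\PP)$, by approximating a finite net with simple functions. Hence the $1$-Lipschitz maps $z\mapsto A\widetilde\psi(\mathsf E(Wz+b))$ approximate the given map.

Let $u_l$ be the mean of $Wz+b$ on $B_l$. The approximating map has the preactivations $\sqrt{|c_i|\pi_l}\,(s_iu_l-\tau_i)$ and the output map
\[
(x_{il})\mapsto A\Bigl(c_0+\sum_l\pi_l^{-1/2}\mathbf 1_{B_l}\sum_{i\ge1}\sgn(c_i)\sqrt{|c_i|}\,x_{il}\Bigr).
\]
The stated bounds follow from $\sum_l\pi_lu_l^2\le\|Wz+b\|^2$, the same inequality with $b=0$, and the Cauchy--Schwarz inequality.
\end{proof}

We now realize the Gaussian smoothing of a bounded vector-valued function. The bounds depend neither on the dimension nor on the number of values of the function. Below, $g$ denotes a standard Gaussian vector and $\chi=2\pi^{3/2}$.

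\begin{lemma}\label{lem:smooth}
Let $q\ge2\Lambda$ and $n\ge1$ be integers, and let $t\ge1$. Let $T:\cX\to\R^m$ be linear with $\|T\|\le2t$. Let $Y:\R^m\to\cY$ be a Borel function with finitely many values, all of norm at most $1$. Then there is a chain $F$ with $K=\sqrt{4q+2}$, length at most $4+\log_q((n+1)t)$, and $\beta(F)\le C_q\,n$, such that
\[
\sup_{v\in\cC}\bigl\|\chi t\,F(v)-\E\,Y(T(v-v_0)+g)\bigr\|\le32e^{-n^2}.
\]
The constant $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
We compose maps of the type in Lemma~\ref{lem:disc}, which we call stages, and discretize them at the end. Linear maps that are not specified are identities. Put $a=T(v-v_0)$ and $\lambda=1/(\sqrt2\,t)$.

\paragraph{The square root of the Gaussian density}
For $a\in\R^m$, let
\[
z_a(\xi)=(2\pi)^{-m/4}e^{-|\xi-a|^2/4},\qquad
c_a=\sqrt2\cos(\tfrac12\gamma\cdot a+\vartheta).
\]
Here $\gamma$ is standard Gaussian in $\R^m$, and $\vartheta$ is independent of $\gamma$ and uniform on $[-\pi,\pi]$. Call their joint law $\PP_0$. Direct integration gives
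\[
(z_a,z_{a'})_{L^2(\R^m)}=e^{-|a-a'|^2/8}=(c_a,c_{a'})_{L^2(\PP_0)} .
\]
Thus $c_a\mapsto z_a$ extends to an isometry on the closed span of the $c_a$. Extending it by zero on the orthogonal complement gives $U:L^2(\PP_0)\to L^2(\R^m)$ with $\|U\|\le1$.

\paragraph{Computation of $z_a$ by folding}
The affine map $v\mapsto u=t^{-1}(\frac12\gamma\cdot a+\vartheta)$ into $L^2(\PP_0)$ is $1$-Lipschitz. Let $k\ge1$ be the least integer with $q^k\ge(n+1)t$, and put $R_\ell=\pi q^{k-\ell}/t$. Then
\begin{equation}\label{eq:R}
R_0\ge\pi(n+1),\qquad R_k=\pi/t,\qquad R_\ell\le\pi(n+1)q^{1-\ell}.
\end{equation}
Stages $1,\dots,k$ apply to $u$, in turn, the functions
\[
\psi_\ell(x)=\dist\bigl(\min\{|x|,R_{\ell-1}\},\,2R_\ell\mathbb Z\bigr)\in[0,R_\ell].
\]
Each $\psi_\ell$ is $1$-Lipschitz, and its slope has variation $4q$. For $|x|\le R_{\ell-1}$ we have $\psi_\ell(x)\in\pm x+(2\pi/t)\mathbb Z$, so $\cos(t\psi_\ell(x))=\cos(tx)$.

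Stage $k+1$ applies $\psi_{k+1}(x)=t^{-1}\cos(\min\{t|x|,\pi\})$ and then $U$. Before $U$ is applied, the result is bounded by $1/t$ and equals $\lambda c_a$ on the event $\{|u|\le R_0\}$. For $v\in\cC$ the Gaussian part of $u$ has variance at most $1$, so
\[
\PP_0(|u|>R_0)\le2e^{-\pi^2n^2/2}\le2e^{-2n^2}.
\]
The output $\widetilde z$ of stage $k+1$ therefore satisfies
\begin{equation}\label{eq:ztilde}
\|\widetilde z\|\le1/t,\qquad\|\widetilde z-\lambda z_a\|\le2\sqrt2\,t^{-1}e^{-n^2}.
\end{equation}

\paragraph{An exact quadratic readout}
Choose linear isometries $I_1:L^2(\R^m)\to L^2(\PP_1)$ and $I_2:\cY\to L^2(\PP_2)$ that send orthonormal bases to independent standard Gaussian variables. Decomposing $y'$ along $y$ and its orthogonal complement gives
\[
\E\bigl[\|y\|\sgn(I_2y)\,I_2y'\bigr]=\sqrt{2/\pi}\,(y,y').
\]
Hence the function $\widetilde Y(\xi,\zeta)=\|Y(\xi)\|\sgn\bigl((I_2Y(\xi))(\zeta)\bigr)$ satisfies
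\[
|\widetilde Y|\le1,\qquad I_2^*\,\widetilde Y(\xi,\cdot)=\sqrt{2/\pi}\,Y(\xi),\qquad I_2^*1=0 .
\]
Define $W:L^2(\R^m)\to L^2(\PP_1\otimes\PP_2)$ by
\[
(Wz)(\cdot,\zeta)=I_1\Bigl(\sqrt{(1+\widetilde Y(\cdot,\zeta))/2}\;z\Bigr).
\]
This is measurable because $Y$ has finitely many values, and $\|W\|\le1$. Stage $k+2$ is $z\mapsto\int|Wz|\,d\PP_1$. It sends $\lambda z_a$ to the function
\[
w(\zeta)=\frac{\lambda}{\sqrt\pi}\Bigl(1+\int\widetilde Y(\xi,\zeta)z_a(\xi)^2\,d\xi\Bigr)^{1/2}\in[0,\lambda].
\]
Stage $k+3$ applies $\psi_{k+3}(x)=\min\{|x|,\lambda\}^2/(2\lambda)$ and then $I_2^*$. It sends $w$ to
\[
\frac{\lambda}{2\pi}\sqrt{\frac2\pi}\int Y(\xi)z_a(\xi)^2\,d\xi=\frac{1}{\chi t}\,\E\,Y(a+g).
\]
The last three nonlinearities are $1$-Lipschitz, and their slopes have variation at most $4$. By \eqref{eq:ztilde}, the composition of all stages, multiplied by $\chi t$, has error at most $2\sqrt2\,\chi e^{-n^2}<31.6\,e^{-n^2}$.

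\paragraph{Discretization}
Apply Lemma~\ref{lem:disc}, with $V=4q$, to each stage on the image of $\cC$ under the preceding stages. The resulting layers are $1$-Lipschitz, so their errors add, and the total can be made arbitrarily small.

In stage $\ell$ we can take $R=R_{\min\{\ell-1,k\}}$. At $v=v_0$, the argument of its nonlinearity has norm at most this same number. For a sufficiently fine discretization, Lemma~\ref{lem:disc} and \eqref{eq:R} give
\[
\|p_\ell\|\le3KR_{\min\{\ell-1,k\}}\le3K\pi(n+1)q^{4-\ell}.
\]
Since $q\ge2\Lambda$, we obtain $\beta(F)\le1+6K\pi q^3(n+1)$. The length of the chain is $k+3$.
\end{proof}

The last lemma writes the target, up to a small error, as a short sum of Gaussian smoothings. The amount of noise that can be tolerated is determined by $\sqrt{H(\delta)}$.

\begin{lemma}\label{lem:decode}
Let $0<\delta\le1$ and $n\ge1$. Put
\[
h=\sqrt{H(\delta)+n^2},\quad J=\lceil\log_2(1/\delta)\rceil,\quad r_j=2^j\delta,\quad t_j=h/r_j .
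\]
For $0\le j<J$ there are $T_j,Y_j$ that satisfy the hypotheses of Lemma~\ref{lem:smooth} with $t=t_j$, such that for all $v\in\cC$,
\begin{multline*}
\Bigl\|\cO^*(v)-\cO^*(v_0)-\sum_{j=0}^{J-1}18\,\omega(r_j)\,\E\,Y_j(T_j(v-v_0)+g)\Bigr\|\\
\le6\,\omega(\delta)+(2J+1)\,\omega(1)e^{-n^2}.
\end{multline*}
\end{lemma}

\begin{proof}
For $j<J$ we have $r_j<1$, so $t_j\ge1$. Let $\mathcal N\subset\cC$ be a $\delta$-net with $e^{H(\delta)}$ points. Let $P$ be the orthogonal projection onto a finite-dimensional subspace containing $\mathcal N-v_0$. Identify this subspace with a Euclidean space and write $x(v)=P(v-v_0)$.

For $j<J$, let $\widehat w_j(\xi)$ minimize $|\xi-t_jx(w)|$ over $w\in\mathcal N$, with ties broken in a fixed order. Put $y_j=\cO^*\circ\widehat w_j$ and $y_J\equiv\cO^*(v_0)$. Fix $v\in\cC$, and let $U_j=y_j(t_jx(v)+g_j)$ with independent standard Gaussian vectors $g_j$. We claim that
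\begin{equation}\label{eq:tail}
\PP\bigl(\|U_j-\cO^*(v)\|>6\,\omega(r_j)\bigr)\le e^{-n^2},\qquad0\le j\le J .
\end{equation}
For $j=J$ this holds because $r_J\ge1$. For $j<J$, choose $w_0\in\mathcal N$ with $\|v-w_0\|\le\delta$. Let $w\in\mathcal N$ satisfy $\|w-w_0\|\ge5r_j$, and let $\nu$ be the unit vector in the direction of $x(w)-x(w_0)$. If $w$ is selected, then $t_jx(v)+g_j$ is at least as close to $t_jx(w)$ as to $t_jx(w_0)$. This forces
\[
g_j\cdot\nu\ge t_j\bigl(\tfrac12\|w-w_0\|-\delta\bigr)\ge\tfrac32h ,
\]
an event of probability at most $e^{-9h^2/8}\le e^{-h^2}$. By a union bound, the selected point is within $6r_j$ of $v$ except with probability $e^{H(\delta)-h^2}=e^{-n^2}$. Since $\omega(6r_j)\le6\omega(r_j)$, the claim follows.

Define $T_jv=(t_jPv,t_{j+1}Pv)$, so that $\|T_j\|\le2t_j$. Let
\[
Y_j(\xi,\xi')=\frac{y_j(\xi)-y_{j+1}(\xi')}{18\,\omega(r_j)}
\]
when this vector has norm at most $1$, and let $Y_j(\xi,\xi')=0$ otherwise. By \eqref{eq:tail} and $\omega(r_{j+1})\le2\omega(r_j)$, we have $\|U_j-U_{j+1}\|\le18\omega(r_j)$ except with probability $2e^{-n^2}$. Also $\|U_j-U_{j+1}\|\le\omega(1)$ always. Thus the $j$-th summand in the lemma differs from $\E U_j-\E U_{j+1}$ by at most $2\omega(1)e^{-n^2}$. These differences sum to $\E U_0-\cO^*(v_0)$. Finally, \eqref{eq:tail} gives $\|\E U_0-\cO^*(v)\|\le6\omega(\delta)+\omega(1)e^{-n^2}$.
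\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $n$ we construct a finite weighted sum $\Psi_n$ of chains of length at most $n$ such that
\begin{equation}\label{eq:goal}
\sup_{v\in\cC}\|\cO^*(v)-\cO^*(v_0)-\Psi_n(v)\|\le\min\{\epsilon/2,\,7\,\omega(\delta_n)\}.
\end{equation}

\paragraph{Chains for large $n$}
Apply Lemma~\ref{lem:decode} with $\delta=\delta_n$. We have $h\le n\sqrt{1+H(\delta_n)}$ and $\omega(\delta_n)/\delta_n\ge\omega(1)$. By \eqref{eq:delta}, $J=O(n)$, and there is a constant $B$ such that
\[
(n+1)t_j\le(n+1)h/\delta_n\le e^{Bn}\qquad\text{for all }n\text{ and }j .
\]
Fix an integer $q\ge\max\{2\Lambda,e^{2B}\}$. Lemma~\ref{lem:smooth}, applied to $T_j$ and $Y_j$, gives chains $F_{n,j}$ with a common $K$. Their length is at most $4+n/2$, which is at most $n$ for $n\ge8$. Set
\[
\mu_{n,j}=18\,\chi\,t_j\,\omega(r_j),\qquad\Psi_n=\sum_{j=0}^{J-1}\mu_{n,j}F_{n,j}.
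\]
The left side of \eqref{eq:goal} is then at most $6\omega(\delta_n)+(578J+1)\omega(1)e^{-n^2}$. We have $\omega(\delta_n)\ge\omega(1)\delta_n\ge e^{-O(n)}$ and $\omega(\delta_n)\to0$. Hence there is $n_0\ge8$ such that \eqref{eq:goal} holds for all $n\ge n_0$.

\paragraph{Chains for small $n$}
For $n<n_0$ we use the classical density of shallow networks. The functions $v\mapsto e^{(w,v)}$, $w\in\cX$, span a dense subalgebra of $C(\cC)$ by the Stone--Weierstrass theorem, and the exponential is approximated on intervals by piecewise linear functions. Together with a partition of unity, this shows that finite sums $\sum_ly_l\,\sigma((w_l,v)+b_l)$ are dense in $C(\cC;\cY)$. Choose such a sum $\Psi_n$ satisfying \eqref{eq:goal}. By homogeneity of $\sigma$, it is a positive multiple of a single $1$-layer.

\paragraph{Assembly of one backbone}
Since $\omega(r)/r$ is nonincreasing, \eqref{eq:delta} gives
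\[
\mu_{n,j}\le18\chi h\,\omega(\delta_n)/\delta_n=O(n^{-4}\Lambda^n).
\]
Moreover $\beta(F_{n,j})=O(n)$ and $J=O(n)$, so
\[
\sum_{j=0}^{J-1}\mu_{n,j}\,\beta(F_{n,j})\,\Lambda^{-n}=O(n^{-2}).
\]
Thus \eqref{eq:sum} holds when the chains of $\Psi_n$ are assigned the time $n$. Lemma~\ref{lem:merge}, with $y_0=\cO^*(v_0)$, gives one triple with
\[
\cO_n(v)=\cO^*(v_0)+\Psi_n(v)-\Psi_n(v_0),\qquad n\ge1 .
\]
Applying \eqref{eq:goal} at $v$ and at $v_0$ completes the proof.
\end{proof}

\subsection{Geometric accuracy scaling for H\"older operators}
For $0<\alpha\le1$ and $p>0$, put
\[
\kappa=\frac{\alpha}{1-\alpha+p/2}.
\]

\begin{corollary}[Geometric decay]\label{cor:holder}
Let $H(\delta)=O(\delta^{-p})$, let $\cO^*$ be $\alpha$-H\"older, and let $\Lambda>1$. Then one triple with $N=\widetilde N=L=1$ and $\Lip(\cG)\le\Lambda$ satisfies
\[
e_n\le C\,(n^5\Lambda^{-n})^{\kappa}\qquad\text{for all }n\ge1 .
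\]
\end{corollary}
\begin{proof}
Take $\omega(r)=Cr^\alpha$ and $\delta_n=\min\{1,(n^5\Lambda^{-n})^{\kappa/\alpha}\}$. Condition \eqref{eq:delta} holds because $\delta^{\alpha-1}\sqrt{1+H(\delta)}=O(\delta^{-\alpha/\kappa})$.
\end{proof}

The converse follows from the standard Bernstein argument for inverse theorems.

\begin{corollary}[Characterization]\label{cor:inverse}
Let $H(\delta)=O(\delta^{-p})$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cO^*$ is H\"older continuous with some positive exponent.
\item[(ii)] For every $\rho\in(0,1)$, some triple with a Lipschitz backbone and $N=\widetilde N=L=1$ has $e_n=O(\rho^n)$.
\item[(iii)] For some $\rho\in(0,1)$, some triple with a Lipschitz backbone has $e_n=O(\rho^n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:holder}, with $\Lambda^{-\kappa}<\rho$, shows that (i) implies (ii). Clearly (ii) implies (iii). Assume (iii) and let $\Lambda=\max\{1,\Lip(\cG)\}$. Then
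\[
\|\cO^*(v)-\cO^*(w)\|\le C(\rho^n+\Lambda^n\|v-w\|),\qquad n\ge1 .
\]
For $0<\|v-w\|<1$, take the least $n$ with $(\rho/\Lambda)^n\le\|v-w\|$. The right side is at most $C'\rho^n\le C'\|v-w\|^\alpha$, where $\alpha=\log(1/\rho)/\log(\Lambda/\rho)$. Larger distances are covered by the boundedness of $\cO^*$.
\end{proof}

\paragraph{Sobolev inputs and the Darcy problem}
Let $\Omega$ be smooth, let $\cX=H^{s_0}(\Omega)$ with $s_0\ge0$, and let $r>0$. The $m$-th entropy number and the $m$-th approximation number of the embedding $H^{s_0+r}(\Omega)\to H^{s_0}(\Omega)$ are both comparable to $m^{-r/d}$~\cite[Section~3.3]{et}. Hence Corollary~\ref{cor:holder} applies, with $p=d/r$, whenever $\cC$ is bounded in $H^{s_0+r}(\Omega)$.

For example, consider $-\nabla\cdot(a\nabla u)=f$ with zero boundary values, fixed $f\in H^{-1}$, and $a\ge a_{\min}>0$. The energy estimate gives
\[
\|u(a)-u(a')\|_{H_0^1}\le a_{\min}^{-2}\|f\|_{H^{-1}}\|a-a'\|_{L^\infty}.
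\]
For $s_0>d/2$ the map $a\mapsto u$ is therefore Lipschitz, and $\kappa=2r/d$. Only the stability estimate is used, so the same argument covers any PDE with H\"older stability on $\cC$, whether or not a contractive solver is known.

\section{Optimality of the convergence factor}\label{sec:lower}
In this section $\cZ=L^2(\Omega)$, so every backbone is Lipschitz. The numbers $N$, $\widetilde N$ and $L$ are arbitrary. We say that a triple has \emph{growth at most $\Lambda$}, where $\Lambda\ge1$, if there is a constant $C$ with
\begin{equation}\label{eq:growth}
\Lip\bigl((\cG\circ)^j\bigr)\le C\Lambda^j\qquad\text{for all }j\ge0 .
\end{equation}
This holds in particular when $\Lip(\cG)\le\Lambda$.

\subsection{A lower bound for every width and depth}
\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1$ and $p,c_0>0$. Suppose that for every $m$, the set $\cC$ contains the closed ball of radius $c_0m^{-1/p}$ about $0$ in some $m$-dimensional subspace of $\cX$. Then there is one $\alpha$-H\"older operator $\cO^*:\cC\to\cY$ with the following property. For every $\Lambda\ge1$ and every triple with growth at most $\Lambda$, there is $c>0$ such that
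\[
e_n\ge c\,(n\Lambda^n)^{-\kappa}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{remark}
Parameter counting cannot give this bound, because the weights may have infinite rank. Comparing the Lipschitz constants of $\cO_n$ and $\cO^*$ gives nothing when $\alpha=1$. We show instead that $\cO_n$ is close to a polynomial of low degree on a sparse subset of a cube, where a Lipschitz function can take arbitrary signs.
\end{remark}

Let $Q=\{-1,1\}^m$ and $k=\lfloor m/1000\rfloor$. Let $V$ be the span of the characters $x^A=\prod_{l\in A}x_l$ with $|A|\le k$, and put $D=\dim V$. For $m\ge1000$,
\begin{equation}\label{eq:D}
2^k\le D\le(em/k)^k\le(1000e)^{m/1000}\le e^{0.008m}.
\end{equation}
For $S\subset Q$ and a function $F$ with values in a Hilbert space, write $\|F\|_S^2=|S|^{-1}\sum_{x\in S}\|F(x)\|^2$.

\begin{lemma}\label{lem:sample}
There is $m_*\ge1000$ such that for each $m\ge m_*$ there are a set $S\subset Q$ and signs $\eta:S\to\{-1,1\}$ with the following properties.
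\begin{enumerate}
\item[(a)] Distinct points of $S$ differ in at least $m/4$ coordinates.
\item[(b)] For all $u,w\in V$,
\[
\|\sigma(u)-w\|_S^2\le\|\sigma(u)-w\|_Q^2+D^{-1}\bigl(\|u\|_Q^2+\|w\|_Q^2\bigr).
\]
\item[(c)] $\|\eta-u\|_S\ge1/2$ for all $u\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $D^6$ independent uniform points of $Q$. By Hoeffding's inequality, the probability that some pair differs in fewer than $m/4$ coordinates is at most $D^{12}e^{-m/8}$. This tends to zero by \eqref{eq:D}.

By homogeneity, it suffices to prove (b) on the unit sphere of $V\times V$. For $u\in V$ we have $|u(x)|\le\sqrt D\,\|u\|_Q$. On that sphere, $(\sigma(u(x))-w(x))^2$ therefore lies in $[0,2D]$ and is $4D$-Lipschitz in $(u,w)$. Take a net of the sphere with radius $1/(16D^2)$ and at most $(48D^2)^{2D}$ points. At one net point, Hoeffding's inequality shows that the sample mean exceeds the mean over $Q$ by more than $1/(2D)$ with probability at most $e^{-D^2/8}$. The union bound over the net tends to zero. Passing to a nearest net point changes each of the two means by at most $1/(4D)$. Thus (a) and (b) hold for some $S$ with $|S|=D^6$ when $m$ is large.

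Finally, choose uniform random signs $\eta$ on $S$. Their expected squared distance from $V|_S$ is $1-\dim(V|_S)/|S|\ge1-D^{-5}\ge1/4$. Some choice therefore satisfies (c).
\end{proof}

\begin{lemma}\label{lem:hard}
Let $0<\alpha\le1$. For $i\ge1$, let $m_i\ge m_*$ and $0<\theta_i\le1$, with $\theta_{i+1}\le\theta_i/2$. Let $\varphi_{i,1},\dots,\varphi_{i,m_i}\in\cX$ be orthonormal, and put
\[
v_i(x)=\theta_im_i^{-1/2}\sum_{l=1}^{m_i}x_l\varphi_{i,l},\qquad x\in\{-1,1\}^{m_i}.
\]
There is an $\alpha$-H\"older operator $\cO^*:\cX\to\cY$ with the following property. For each triple with growth at most $\Lambda$, there is $C_0\ge1$ such that for all $i,n\ge1$, with $X=n\Lambda^n$,
\begin{equation}\label{eq:hard}
\max_x\|(\cO^*-\cO_n)(v_i(x))\|\ge\frac{\theta_i^\alpha}{2}-C_0\Bigl(\frac{X\theta_i}{\sqrt{m_i}}+X^22^{-m_i/2000}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We define the target first, and then follow the low-degree part of the state through the iteration.

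\paragraph{Construction of the target}
Let $S_i,\eta_i$ be given by Lemma~\ref{lem:sample} for $m=m_i$. Put $f(v_i(x))=\theta_i^\alpha\eta_i(x)$ for $x\in S_i$. Two distinct points of this kind, with indices $i\le i'$, are at distance at least $\theta_i/2$. For $i=i'$ this follows from (a), and for $i<i'$ from $\|v_i(x)\|=\theta_i$. Their values differ by at most $2\theta_i^\alpha$. Hence $f$ is $\alpha$-H\"older with constant $4$. Extend it to $\cX$ by McShane's formula $f(v)=\inf_w(f(w)+4\|v-w\|^\alpha)$. Set $\cO^*(v)=f(v)y$ for a fixed unit vector $y\in\cY$.

From now on we fix $i$ and omit it from the notation. Constants $C$ depend only on the triple and on the constant in \eqref{eq:growth}.

\paragraph{Low-degree projection and one activation}
For a Hilbert-valued function $F=\sum_A\widehat F(A)x^A$ on $Q$, let $\Pi F$ be the part with $|A|\le k$. Let $x^{(l)}$ be $x$ with its $l$-th sign reversed, and put
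\[
|F|_1^2=\frac14\sum_{l=1}^m\E_{x\in Q}\|F(x)-F(x^{(l)})\|^2=\sum_A|A|\,\|\widehat F(A)\|^2 .
\]
The equality is Parseval's identity. For any Lipschitz map $\Psi$, the two expressions give
\begin{equation}\label{eq:poincare}
|\Psi\circ F|_1\le\Lip(\Psi)|F|_1,\qquad\|F-\Pi F\|_Q\le|F|_1/\sqrt{k+1}.
\end{equation}
Define the defect
\[
\Delta(\Psi,F)=\|\Psi\circ\Pi F-\Pi(\Psi\circ F)\|_S .
\]
It vanishes when $\Psi$ is affine. Now let $F$ take values in $L^2(\Omega)^N$. For each channel and almost every point of $\Omega$, the values of $\Pi F$ and $\Pi\sigma(F)$ define two elements of $V$. Apply (b) to them, integrate over $\Omega$, and sum over the channels. This gives
\[
\Delta(\sigma,F)\le\|\sigma(\Pi F)-\Pi\sigma(F)\|_Q+\sqrt{2/D}\,\|F\|_Q .
\]
The first term is at most $\|F-\Pi F\|_Q+\|\sigma(F)-\Pi\sigma(F)\|_Q$. By \eqref{eq:D} and \eqref{eq:poincare},
\begin{equation}\label{eq:onesigma}
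\Delta(\sigma,F)\le C\bigl(m^{-1/2}|F|_1+2^{-m/2000}\|F\|_Q\bigr).
\end{equation}

\paragraph{The defect of one backbone}
The triangle inequality gives
\[
\Delta(\Psi_2\circ\Psi_1,F)\le\Lip(\Psi_2)\,\Delta(\Psi_1,F)+\Delta(\Psi_2,\Psi_1\circ F).
\]
Each layer of $\cG$ increases $|F|_1$ and $1+\|F\|_Q$ by at most a constant factor. Applying \eqref{eq:onesigma} to each of the $L$ activations, we obtain
\begin{equation}\label{eq:oneG}
\Delta(\cG,F)\le C\bigl(m^{-1/2}|F|_1+2^{-m/2000}(1+\|F\|_Q)\bigr).
\end{equation}

\paragraph{Propagation through the compositions}
Let $F_j(x)=(\cG\circ)^j(\cL v(x))$. We have $|v|_1=\theta$, so \eqref{eq:growth} gives $|F_j|_1\le C\Lambda^j\theta$. Telescoping the orbit of $0$ gives $\|(\cG\circ)^j(0)\|\le Cj\Lambda^j$, and hence $\|F_j\|_Q\le C(j+1)\Lambda^j$. Since $F_0$ has degree one, $F_0=\Pi F_0$. Therefore
\[
F_n-\Pi F_n=\sum_{j=0}^{n-1}\Bigl[(\cG\circ)^{n-1-j}\bigl(\cG(\Pi F_j)\bigr)-(\cG\circ)^{n-1-j}(\Pi F_{j+1})\Bigr].
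\]
By \eqref{eq:growth} and \eqref{eq:oneG},
\[
\|F_n-\Pi F_n\|_S\le C\sum_{j=0}^{n-1}\Lambda^{n-1-j}\Delta(\cG,F_j)
\le C\Bigl(\frac{X\theta}{\sqrt m}+X^22^{-m/2000}\Bigr).
\]

\paragraph{Comparison with the signs}
The function $u=(\cP\Pi F_n,y)$ belongs to $V$. By (c),
\[
\theta^\alpha/2\le\|\theta^\alpha\eta-u\|_S
\le\|(\cO^*-\cO_n)\circ v\|_S+\|\cP\|\,\|F_n-\Pi F_n\|_S .
\]
This proves \eqref{eq:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $c_0\le1$. Fix an integer $b\ge2^p$, and put $m_i=m_*b^i$ and $\theta_i=c_0m_i^{-1/p}$. Choose the $\varphi_{i,l}$ in the given subspaces, so that every $v_i(x)$ lies in $\cC$. Let $\cO^*$ be the operator of Lemma~\ref{lem:hard}. The numbers
\[
\Gamma_i=\theta_i^{\alpha-1}\sqrt{m_i}=c_0^{p/2}\theta_i^{-\alpha/\kappa}
\]
form an increasing geometric sequence, and they grow polynomially in $m_i$.

Fix a triple with growth at most $\Lambda$. Choose $i_0$ such that $C_0\Gamma_i^22^{-m_i/2000}\le\theta_i^\alpha/8$ for all $i\ge i_0$. Given $n$, let $i\ge i_0$ be the least index with $\Gamma_i\ge8C_0X$. Each of the two terms subtracted in \eqref{eq:hard} is then at most $\theta_i^\alpha/8$. Minimality and $X\ge1$ give $\Gamma_i\le CX$. Hence
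\[
e_n\ge\tfrac14\theta_i^\alpha=\tfrac14\bigl(c_0^{-p/2}\Gamma_i\bigr)^{-\kappa}\ge cX^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{The exact factor on Sobolev balls}
\begin{corollary}[Optimal convergence factor]\label{cor:sharp}
Let $\Omega$ be smooth, $s_0\ge0$ and $r>0$. Let $\cC$ be the closed unit ball of $H^{s_0+r}(\Omega)$, viewed in $\cX=H^{s_0}(\Omega)$. For $0<\alpha\le1$ and $\Lambda>1$,
\[
\sup_{\cO^*}\ \inf_{(\cL,\cG,\cP)}\ \limsup_{n\to\infty}e_n^{1/n}
=\Lambda^{-\frac{2r\alpha}{2r(1-\alpha)+d}} .
\]
The supremum is over all $\alpha$-H\"older operators, and the infimum is over all triples with $\Lip(\cG)\le\Lambda$. The value is unchanged if $N=\widetilde N=L=1$ is required.
\end{corollary}
\begin{proof}
Approximation numbers between Hilbert spaces are singular values. By the embedding result quoted in Section~\ref{sec:upper}, $\cC$ is therefore an ellipsoid with semiaxes comparable to $m^{-r/d}$. Corollary~\ref{cor:holder} and Theorem~\ref{thm:lower} both apply with $p=d/r$.
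\end{proof}

\paragraph{Discussion on contractive backbones}
Taking $\Lambda=1$ in Theorem~\ref{thm:lower} gives $e_n\ge cn^{-\kappa}$. Thus geometric convergence to that target needs some expansion, while any $\Lambda>1$ suffices on a Sobolev ball.

This also limits the contractive explanation of geometric decay in~\cite[Theorem~3]{hlx}. Suppose that $\cG(u,z)=(\mathcal T(u,z),z)$, where $\mathcal T$ is a contraction in $u$ uniformly over the latent space. Summing a geometric series gives \eqref{eq:growth} with $\Lambda=1$. Moreover, $\cO_n$ converges geometrically and uniformly on $\cC$ to some limit. This limit cannot be the operator of Theorem~\ref{thm:lower}. For that target, every such backbone has a strictly positive error floor.

\subsection{Arbitrarily slow convergence on general compact sets}
Finally, no rate holds for fixed weights without an assumption on $\cC$.

\begin{theorem}\label{thm:slow}
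Let $\cX$ be infinite-dimensional, and let $\epsilon_n>0$ tend to zero. There are a compact set $\cC\subset\cX$ and a Lipschitz operator $\cO^*$ such that every triple satisfies $e_n\ge\epsilon_n$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
Put $\theta_i=2^{-i}$. Choose $n_1<n_2<\cdots$ such that $\epsilon_n\le\theta_i/4$ for $n\ge n_i$. Then choose $m_i\ge m_*$ so large that
\[
2^{n_{i+1}^2}\bigl(m_i^{-1/2}+2^{-m_i/2000}\bigr)\le\theta_i/4 .
\]
Apply Lemma~\ref{lem:hard} with $\alpha=1$. The set $\cC$ consisting of $0$ and all points $v_i(x)$ is compact. Any triple has growth at most some $\Lambda$, and $C_0X^2\le2^{n^2}$ for large $n$. For such $n$, choose $i$ with $n_i\le n<n_{i+1}$. Then \eqref{eq:hard} gives $e_n\ge\theta_i/4\ge\epsilon_n$.
\end{proof}

\section{Conclusions and future work}\label{sec:end}
We showed that one self-composing neural operator with fixed weights converges to any given continuous target. On input sets of polynomial entropy, Lipschitz backbones achieve geometric convergence exactly for the H\"older operators. On Sobolev balls, with latent space $L^2$, the optimal worst-case factor is $\Lambda^{-\kappa}$, and extra width or depth does not improve it.

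Several questions remain. The upper and lower bounds differ by the polynomial factor $n^{6\kappa}$. The lower bound uses the pointwise structure of $L^2$, and we have not proved it for latent spaces $H^s$ with $s>0$. Finally, the construction is an existence result with weights of infinite rank. It does not show that convolutional or multigrid backbones, or any training procedure, attain the optimal factor.

\end{document}
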